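# The Cost of Product-Form Cholesky Factorization in Interior Point Methods when the Hessian Is Known in Advance

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior point method for a convex quadratic program with Hessian $VV^T$, $V\in\mathbf R^{n\times k}$, factorizes $D^2+VV^T$ for one fixed $V$ and many diagonal matrices $D$. Goldfarb and Scheinberg do this in product form with about $k^2n$ operations and $O(nk)$ storage. We ask how far this count can fall, in exact arithmetic, if unlimited work on $V$ may be done beforehand. Let $\omega$ be the exponent of matrix multiplication and let $V$ be generic. If $O(nk)$ precomputed numbers are kept, then $\Omega(nk^{\omega-1})$ operations per factorization are necessary and $O(nk^{\omega-1+\epsilon})$ suffice. If any amount of data may be kept and $n\ge k^2$, then $\Omega(nk^{(\omega+1)/(5-\omega)})$ operations are necessary. The last exponent is within $0.102$ of $\omega-1$.

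## 1 Introduction

This paper concerns the work per iteration of an interior point method (IPM) applied to the convex quadratic programming problem

$$(P)\qquad \begin{array}{ll}\min & \frac12x^TQx+c^Tx\\ \text{s.t.} & Ax=b,\\ & 0\le x\le u,\end{array}$$

where $Q=VV^T$, $V\in\mathbf R^{n\times k}$ and $2\le k\le n$. Every iteration solves linear systems with the matrix $F=D^2+VV^T$. The positive diagonal matrix $D^2=\mathrm{diag}(d)$ changes, but $V$ does not. A diagonal term in $Q$, as in factor models of asset returns, can be absorbed into $d$.

Goldfarb and Scheinberg [12] compare two ways of solving these systems with $O(nk)$ storage. The Sherman-Morrison-Woodbury (SMW) formula takes about $k^2n/2$ operations but can be unstable. The product-form Cholesky factorization (PFCF), which they recommend, takes about $k^2n$. It derives from the updates in [2], [9] and [10], and was brought into IPMs in [8] and [11]. Since only $n$ numbers change between iterations, and the product form consists of $O(nk)$ numbers, one might hope that a one-time computation on $V$ would bring its cost close to $nk$. We examine this hope in three parts. Throughout, $\omega\in[2,3]$ is the exponent of matrix multiplication, which is the same over $\mathbf R$ and $\mathbf C$ [6].

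The first part settles the exponent under the storage budget of [12]. The PFCF can be computed in $O(nk^{\omega-1+\epsilon})$ operations for every $\epsilon>0$. For generic $V$ it requires $\Omega(nk^{\omega-1})$ operations, whichever $O(nk)$ numbers have been precomputed and however long that took.

The second part removes the limit on storage. For generic $V$ and $n\ge k^2$ we prove the lower bound $\Omega(nk^{(\omega+1)/(5-\omega)})$. Precomputation can therefore reduce the exponent of $k$ by less than $0.102$, whatever the value of $\omega$. It can give the cost $nk^{1+o(1)}$ if and only if $\omega=2$. In contrast, the SMW formula costs $O(nk^{1+\epsilon})$ once $n$ exceeds a suitable power of $k$. Unless $\omega=2$, the factor of two between the methods thus becomes a power of $k$ for such $n$.

The third part treats related computations. These include the Cholesky factorization of $Q+D^2$ for a fixed dense $Q$, and the formation of the normal equations matrix of a fixed dense linear program.

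Triangular factorization was reduced to matrix multiplication in [5], and a converse follows from [1]. Such converses place the matrices to be multiplied inside the matrix to be factorized, so they give nothing when that matrix is known in advance. The classical tool that does allow free precomputation is parameter counting [6, Chapter 5], which here cannot go beyond the order $nk$. Lower bounds for dynamic matrix problems with polynomial-time preprocessing are given in [4], but they rest on conjectures that themselves concern preprocessing.

Our proofs differentiate several runs of a program twice with respect to $V$, and combine the runs so that the second derivatives of the precomputed numbers cancel. We borrow three ideas: the extraction of a bilinear algorithm from second-order terms [17], Strassen's spectral theorem [18], and the use of Borel-fixed subspaces in border rank bounds, due to Landsberg and Michałek [13].

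All the lower bounds concern exact arithmetic. They do not cover approximate factorizations or the solution of a single linear system, and they exceed the order of the output size only if $\omega>2$.

The remaining sections are arranged as follows. Section 2 recalls the PFCF and defines the programs that we consider. Section 3 gives the upper bounds. Section 4 proves the lower bounds for the PFCF, and Section 5 carries them over to the related computations.

## 2 Product-Form Cholesky Factorization with a Fixed Hessian

### 2.1 The factorization

Let $v^1,\dots,v^k$ be the columns of $V$. The PFCF of $F$ is

$$F=\tilde L^1\cdots\tilde L^k\,\Lambda\,(\tilde L^k)^T\cdots(\tilde L^1)^T,$$

where $\Lambda=\mathrm{diag}(\lambda)$ and $\tilde L^1\cdots\tilde L^j$ is the unit lower triangular Cholesky factor of $D^2+\sum_{h\le j}v^h(v^h)^T$. For $l<i$ the $(i,l)$ element of $\tilde L^j$ is $p_{ij}\beta_{lj}$, where column $j$ of $P=(p_{ij})$ is $(\tilde L^1\cdots\tilde L^{j-1})^{-1}v^j$. Only $P$, $(\beta_{ij})$ and $\lambda$ are stored.

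To compute them, start from $W=V$, $\Sigma=0\in\mathbf R^{k\times k}$, $\lambda=d$ and $\tau_1=\dots=\tau_k=1$. For $j=1,\dots,k$ and $i=1,\dots,n$, execute the following *cell* $(i,j)$:

$$\begin{aligned}
&p_{ij}:=w_{ij},\quad \tau:=\tau_j+p_{ij}^2/\lambda_i,\quad \beta_{ij}:=p_{ij}/(\lambda_i\tau),\quad \lambda_i:=\lambda_i\tau/\tau_j,\quad \tau_j:=\tau;\\
&\text{for } h>j:\quad w_{ih}:=w_{ih}-p_{ij}\sigma_{jh},\quad \sigma_{jh}:=\sigma_{jh}+\beta_{ij}w_{ih}.
\end{aligned}\tag{1}$$

The first line is recurrence (14) of [12]. The second is forward substitution with $\tilde L^j$.

We also need a closed formula for $P$ in terms of $\delta_i=1/d_i$. Write the leading $i\times j$ submatrix of $V$ as $\begin{bmatrix}U&b\\a^T&v_{ij}\end{bmatrix}$, and let $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_{i-1})$. Row $i$ of $(\tilde L^1\cdots\tilde L^{j-1})^{-1}$ is $(-a^TU^T(\Delta^{-1}+UU^T)^{-1},1,0,\dots,0)$. Hence

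$$p_{ij}=v_{ij}-a^T(I+U^T\Delta U)^{-1}U^T\Delta b.$$

Thus $P$ is a rational function of $(V,\delta)$ whose denominators equal 1 at $\delta=0$, and

$$P=V-N(V,\delta)+O(\|\delta\|^2),\qquad N(V,\delta)_{ij}=\sum_{l<i}\sum_{h<j}v_{ih}v_{lh}\,\delta_l\,v_{lj}.\tag{2}$$

### 2.2 Programs with precomputed data

An *$(S,T)$-program for $V$* has inputs $d_1,\dots,d_n$, at most $S$ *stored numbers* $\theta_1,\theta_2,\ldots\in\mathbf R$, and at most $T$ steps. A step applies one of $+,-,\times,/$ to two operands, each of which is an input, a stored number or an earlier result. The outputs are designated among the same quantities. On some nonempty open set of positive vectors $d$, the program must avoid division by zero and output $P$. Its outputs are rational functions of $d$, so it is then correct at every positive $d$ for which it does not divide by zero.

The instructions, the stored numbers and the open set may depend on $V$ in any way. In particular, the stored numbers may include earlier factorizations, and $d$ may be required to lie arbitrarily close to its previous value. Finite programs that branch on signs are covered too, since some branch is followed on an open set.

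For given $S$ and $T$ there are finitely many lists of instructions. For each list, the pairs $(V,\theta)$ that make it a correct program form a semialgebraic set, by the Tarski-Seidenberg theorem. So the set of matrices $V$ having an $(S,T)$-program is semialgebraic. We call $(S,T)$ *attainable* if this set has an interior point. Otherwise the set lies in the zero set of a nonzero polynomial.

We shall prove lower bounds on $T$ for attainable pairs. For fixed $n$ and $k$, only finitely many values of $T$ violate these bounds, and a program with $T$ steps uses at most $2T+nk$ stored numbers. The bounds therefore hold for every program for every $V$ outside the zero set of one nonzero polynomial. This is what we mean by *generic* $V$. Almost all real matrices are generic, and so are infinitely many integer matrices.

## 3 Low Rank Updates by Fast Matrix Multiplication

### 3.1 Sherman-Morrison-Woodbury update

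Apart from forming $V^TD^{-2}V$, a solve by the SMW formula takes $O(nk+k^3)$ operations. By a theorem of Lotti and Romani [14], for every $\epsilon>0$ there is an integer $a\ge2$ such that a $k\times k^a$ matrix can be multiplied by a $k^a\times k$ matrix in $O(k^{a+1+\epsilon})$ operations. Cutting $V$ into blocks of $k^a$ rows, we see that the whole solve takes $O(nk^{1+\epsilon})$ operations when $n\ge k^a$. No precomputation is needed.

### 3.2 Product-form update

We accumulate the cells (1) recursively, as Schönhage [16] did for unitary transformations. Append zero columns to $V$ so that $k$ is a power of two. Append zero rows, with $d_i=1$, so that $k$ divides $n$. This does not change the original outputs.

Cell $(i,j)$ uses only $\lambda_i$, $\tau_j$, row $i$ of $W$ and row $j$ of $\Sigma$. The cells may therefore be executed in any order in which $(i,j)$ follows $(i-1,j)$ and $(i,j-1)$. Moreover, the cell applies the same $2\times2$ linear map to $(w_{ih},\sigma_{jh})$ for every $h>j$.

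For intervals $I$ and $J$ of the same length $a$, a power of two, define a procedure that executes the cells in $I\times J$ on the columns in $J$ only. It returns the $2a\times2a$ product of their linear maps, which remains to be applied to the columns to the right of $J$. For $a=1$ this takes $O(1)$ operations. For $a>1$, halve both intervals and call the procedure on

$$I_1\times J_1,\quad I_1\times J_2,\quad I_2\times J_1,\quad I_2\times J_2,$$

in this order. After each call involving $J_1$, apply the returned matrix to the columns in $J_2$. Finally, multiply the four returned matrices, each extended by an identity.

The cost satisfies $C(a)=4C(a/2)+O(a^{\omega+\epsilon})$, so $C(a)=O(a^{\omega+\epsilon})$. Applying the procedure to the $n/k$ successive blocks of $k$ rows gives the following result.

**Theorem 3.1** *For every $\epsilon>0$, the PFCF of $D^2+VV^T$ can be computed from $V$ and $d$ in $O(nk^{\omega-1+\epsilon})$ operations, using $O(1)$ fixed constants.*

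We make no claim about the rounding errors of this procedure.

## 4 Lower Bounds for the Product Form

### 4.1 Trilinear forms

All trilinear forms below are over $\mathbf C$. We write $\langle a,b,c\rangle$ for the form $\mathrm{tr}(Z^TXY)$, where $X$ is $a\times b$, $Y$ is $b\times c$ and $Z$ is $a\times c$. The sum of two forms in disjoint variables is denoted by $\oplus$, and $h\odot U$ is the sum of $h$ such copies of $U$.

A *restriction* of $U$ is a form $U(R_1x,R_2y,R_3z)$ with $R_1,R_2,R_3$ linear. We write $H\trianglelefteq U$ if $H$ is a limit of restrictions of $U$. On given spaces, the forms $H\trianglelefteq U$ make up a Zariski closed set.

The next theorem is Strassen's duality theorem for asymptotic rank [18], applied to $\langle2,2,2\rangle$.

**Theorem 4.1** *There is a nonnegative function $\phi$ on trilinear forms that is additive under $\oplus$, multiplicative under tensor products and monotone under $\trianglelefteq$, with $\phi(\langle1,1,1\rangle)=1$ and $\phi(\langle2,2,2\rangle)=2^\omega$.*

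The function $a\mapsto\phi(\langle a,1,1\rangle)$ is completely multiplicative, nondecreasing and at most $a$. It is therefore a power of $a$ with exponent in $[0,1]$, and the same holds for the other two positions. Permuting the three arguments of all forms permutes these exponents. We may thus assume that

$$\phi(\langle a,b,c\rangle)=a^{\omega_1}b^{\omega_3}c^{\omega_2},\qquad 1\ge\omega_1\ge\omega_2\ge\omega_3\ge0,\qquad\omega_1+\omega_2+\omega_3=\omega.$$

In particular,

$$\omega_3\le\omega/3,\qquad\omega_2\ge(\omega-1)/2.\tag{3}$$

Let $\mathcal K(U,s)$ be the set of forms $H$ such that $H|_{\mathcal Z}\trianglelefteq U$ for some subspace $\mathcal Z$ of codimension at most $s$. Here $H|_{\mathcal Z}$ is $H$ with its third argument confined to $\mathcal Z$. By shrinking $\mathcal Z$, we may take its codimension to be exactly the smaller of $s$ and the dimension of the third space. Taking preimages of $\mathcal Z$ shows that restrictions of members of $\mathcal K(U,s)$ are again members. This includes scalar multiples.

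The pairs $(H,\mathcal Z)$ with $H|_{\mathcal Z}\trianglelefteq U$ form a Zariski closed set. Indeed, on each standard chart of the Grassmannian, $\mathcal Z$ has a basis that is polynomial in the coordinates of the chart. Since the Grassmannian is projective, *the set $\mathcal K(U,s)$ is Zariski closed* on any given spaces.

Matrix multiplication remains hard when a small fraction of the third space is lost in this way.

**Lemma 4.2** *If $H=h\odot\langle a,b,a\rangle$ belongs to $\mathcal K(U,s)$ and $8s\le ha^2$, then $\phi(U)\ge\phi(H)/8$.*

**Proof.** Write $H=\sum_{\nu=1}^h\mathrm{tr}(Z_\nu^TX_\nu Y_\nu)$. The subspaces $\mathcal Z$ of codimension $s$ with $H|_{\mathcal Z}\trianglelefteq U$ form a nonempty projective variety. Consider the maps $Z_\nu\mapsto R_\nu Z_\nu\bar R_\nu^T$, with all $R_\nu$ and $\bar R_\nu$ invertible and upper triangular. They preserve this variety, because they can be absorbed into $X_\nu$ and $Y_\nu$. They form a connected solvable group. By Borel's fixed point theorem [3, Theorem 10.4], some $\mathcal Z$ in the variety is invariant under all of them.

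The diagonal maps scale the matrix units $E^\nu_{ij}$ by distinct characters, so $\mathcal Z$ is spanned by matrix units. Invariance under the triangular maps then shows that $E^\nu_{ij}\in\mathcal Z$ implies $E^\nu_{i'j'}\in\mathcal Z$ for all $i'\le i$ and $j'\le j$.

Let $\bar a=\lceil a/2\rceil$. If $E^\nu_{\bar a\bar a}\notin\mathcal Z$, then more than $a^2/4$ units of summand $\nu$ are missing from $\mathcal Z$. This happens for at most $h/2$ values of $\nu$. For every other $\nu$, the subspace contains the entire leading $\bar a\times\bar a$ block. Hence

$$\phi(U)\ge\tfrac h2\,\phi(\langle\bar a,b,\bar a\rangle)\ge\phi(H)/8.\qquad\square$$

### 4.2 Eliminating the stored numbers

The argument of this subsection uses only two properties of $P$, so we state it more generally. Call a real rational map $f(V,\delta)$, defined for all positive $\delta$, *regular* if its denominators do not vanish at $\delta=0$ for any complex $V$, and $f(V,0)$ is affine in $V$. Programs and attainable pairs for $f$ are defined as for $P$. As in (2), let $-N(V,\delta)$ be the term of $f$ that is linear in $\delta$.

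Given $V$ and vectors $\delta^1,\dots,\delta^r$, define

$$H(x,y,z)=\sum_{t=1}^r z_t\cdot\partial_V^2N(V,\delta^t)[x,y].\tag{4}$$

Here $x$ and $y$ are perturbations of $V$, each $z_t$ has the shape of $f$, and the dot is the sum of elementwise products.

**Lemma 4.3** *Let $(S,T)$ be attainable for a regular map $f$. For all complex $V,\delta^1,\dots,\delta^r$, the form (4) belongs to both $\mathcal K(U_1,S)$ and $\mathcal K(U_2,2T)$, where*

$$U_1=2rT\odot\langle1,1,1\rangle,\qquad U_2=2T\odot\big(\langle r,1,1\rangle\oplus\langle1,1,r\rangle\big).$$

**Proof.** One list of instructions serves for an open set of matrices $V$. We can choose the stored numbers as semialgebraic functions $\theta(V)$, and these are twice continuously differentiable on a smaller open set [7, Chapters 6 and 7]. Fix a $V$ there, and a positive input at which its program does not divide by zero. On a neighborhood $\mathcal O$ of the resulting pair $(V,\delta)$, no divisor vanishes and the program computes $f$. Primes will denote derivatives with respect to $V$.

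*Membership in $\mathcal K(U_1,S)$.* Run the program at $r$ points $(V,\delta^t)\in\mathcal O$. For a step $v=ab$,

$$v''[x,y]=b\,a''[x,y]+a\,b''[x,y]+a'[x]\,b'[y]+b'[x]\,a'[y].$$

For a step $v=a/b$, apply this identity to $a=vb$ and solve for $v''$. Thus every step introduces at most two new products of a linear form in $x$ and a linear form in $y$. The inputs do not depend on $V$. By induction,

$$f''(V,\delta^t)[x,y]=\sum_{j\le S}\Theta_{jt}\,\theta_j''[x,y]+\sum_{e\le2T}\Gamma_{et}\,\xi_{et}(x)\,\eta_{et}(y),$$

where $\xi_{et},\eta_{et}$ are linear forms and the arrays $\Theta_{jt},\Gamma_{et}$ do not depend on $x$ or $y$.

Impose the at most $S$ conditions $\sum_tz_t\cdot\Theta_{jt}=0$. On the subspace they define, the form

$$\sum_tz_t\cdot f''(V,\delta^t)[x,y]\tag{5}$$

is a restriction of $U_1$. So (5) belongs to $\mathcal K(U_1,S)$ for a nonempty real open set of $(V,\delta^1,\dots,\delta^r)$.

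The form (5) is rational in these parameters, and $\mathcal K(U_1,S)$ is Zariski closed. Membership therefore holds at all complex parameters where (5) is defined. Replace each $\delta^t$ by $\epsilon\delta^t$, divide by $-\epsilon$, and let $\epsilon\to0$. Since $f''(V,0)=0$, the limit is (4).

*Membership in $\mathcal K(U_2,2T)$.* Now run the program at a single point $(V,\delta^0)\in\mathcal O$. For each of its quantities $v$, let $\dot v_t$ be the derivative with respect to $\delta$ in the real direction $\delta^t$. Number the operands of all steps, with repetition, as $a_e$, $e\le2T$. For a step with result $v$, the chain rule gives

$$\dot v_t=\sum_e\kappa_e\,\dot a_{et}.\tag{6}$$

The sum is over the two operands of that step, and $\kappa_e$ is the partial derivative of the operation with respect to $a_e$. The coefficient $\kappa_e$ depends on $V$ but *not on $t$*.

For inputs and stored numbers, $\dot v_t$ is independent of $V$. Differentiating (6) twice and using induction, we obtain

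$$\dot f_t''[x,y]=\sum_{e\le2T}\Gamma_e\Big(\kappa_e''[x,y]\,\dot a_{et}+\kappa_e'[x]\,\dot a_{et}'[y]+\dot a_{et}'[x]\,\kappa_e'[y]\Big),$$

with arrays $\Gamma_e$ independent of $x$, $y$ and $t$. Impose the at most $2T$ conditions $\sum_t\dot a_{et}\,(z_t\cdot\Gamma_e)=0$. Then

$$\sum_tz_t\cdot\dot f_t''[x,y]=\sum_e\kappa_e'[x]\sum_t\dot a_{et}'[y]\,(z_t\cdot\Gamma_e)+\sum_e\kappa_e'[y]\sum_t\dot a_{et}'[x]\,(z_t\cdot\Gamma_e).$$

For each $e$, the first term on the right is a restriction of $\langle1,1,r\rangle$ and the second is a restriction of $\langle r,1,1\rangle$. So the form on the left belongs to $\mathcal K(U_2,2T)$. It is rational in $(V,\delta^0,\dots,\delta^r)$, and membership extends to all complex parameters as before. At $\delta^0=0$ it equals $-H$. $\square$

The second conclusion is what makes the bound for unlimited storage strong. The $r$ directions share the factors $\kappa_e'$, so their combined cost grows only like $r^{\omega_1}$:

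$$\phi(U_1)=2rT,\qquad\phi(U_2)\le4Tr^{\omega_1}.\tag{7}$$

### 4.3 An example containing many independent matrix products

Return to $f=P$, and put $w=\lfloor k/2\rfloor$ and $g=\lfloor n/(2w)\rfloor$. Then

$$w\ge k/3,\qquad gw\ge n/4.\tag{8}$$

Lemma 4.3 allows us to evaluate (4) at any $V$, however special.

**Example 4.4** Let $\bar g,q,\ell,b$ be positive integers with $\bar gq\le g$ and $\ell b\le w$. Form $V$ by stacking the matrices

$$\begin{bmatrix}I&Y_{\nu1}\\ \vdots&\vdots\\ I&Y_{\nu q}\\ X_\nu&0\end{bmatrix},\qquad\nu=1,\dots,\bar g,$$

and filling any remaining rows and column with zeros. Here $I$ and $Y_{\nu\alpha}$ are $w\times w$, and $X_\nu$ is $qw\times w$. In (4), take the base point with all $X_\nu$ and $Y_{\nu\alpha}$ zero. Let $x$ consist of the blocks $X_\nu$, and $y$ of the blocks $Y_{\nu\alpha}$.

Let $\Delta_{\nu\alpha}$ be the diagonal matrix formed by the elements of $\delta$ in the rows of $Y_{\nu\alpha}$. By (2), the block of $N$ in the position of the zero next to $X_\nu$ is

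$$X_\nu\sum_{\nu'\le\nu}\sum_{\alpha=1}^q\Delta_{\nu'\alpha}Y_{\nu'\alpha}.\tag{9}$$

This is bilinear in $(x,y)$, so it is also the corresponding block of $\partial_V^2N[x,y]$. We confine each $z_t$ to these blocks.

Let $\Pi_1,\dots,\Pi_\ell$ be diagonal 0-1 matrices of order $w$ and rank $b$, with disjoint supports. Use $r=q\ell$ vectors $\delta^t$, indexed by $t=(\alpha,\gamma)$. The vector $\delta^{(\alpha,\gamma)}$ has $\Delta_{\nu\alpha}=\Pi_\gamma$ for every $\nu$, and is zero elsewhere. For this vector, (9) equals

$$X_\nu\Pi_\gamma\bar Y_{\nu\alpha},\qquad\text{where}\quad\bar Y_{\nu\alpha}=\sum_{\nu'\le\nu}Y_{\nu'\alpha}.$$

The change of variables from $Y$ to $\bar Y$ is invertible. For fixed $(\nu,\gamma)$, these blocks together form $X_\nu\Pi_\gamma[\bar Y_{\nu1},\dots,\bar Y_{\nu q}]$, the product of a $qw\times b$ matrix and a $b\times qw$ matrix. Different pairs $(\nu,\gamma)$ involve disjoint variables. Therefore

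$$\bar g\ell\odot\langle qw,b,qw\rangle\quad\text{is a restriction of }H.\tag{10}$$

### 4.4 Operation counts

Let $(S,T)$ be attainable. We first note that

$$T\ge(n-1)(k-1)\ge gw^2.\tag{11}$$

Indeed, for generic $V$, (2) shows that the $p_{ij}$ with $i,j\ge2$ are nonconstant functions of $d$, with distinct finite limits $v_{ij}$ as $\delta\to0$. None is an input or a stored number, so each needs a step of its own.

Now let $r\le w$, and suppose that all the forms (4) with $r$ terms belong to $\mathcal K(U,s)$, where

$$16s\le rgw^2.\tag{12}$$

In (10) take $\bar g=g$, $q=1$, $\ell=r$ and $b=\lfloor w/r\rfloor\ge w/(2r)$. The third space has dimension $rgw^2$, so Lemma 4.2 gives

$$\phi(U)\ge\tfrac1{16}\,gw^\omega r^{1-\omega_3}.\tag{13}$$

If $n\ge k^2$, then $g\ge w\ge r$. We may then also take $\bar g=\lfloor g/r\rfloor\ge g/(2r)$, $q=r$, $\ell=1$ and $b=w$. The third space has dimension at least $rgw^2/2$, so

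$$\phi(U)\ge\tfrac1{16}\,gw^\omega r^{\omega_1+\omega_2-1}.\tag{14}$$

These inequalities yield our two main theorems. The constants implied by $\Omega$ are absolute.

**Theorem 4.5** *Let $2\le k\le n$ and $\rho\ge1$, and let $V$ be generic. Every program that computes the vectors $P$ of the PFCF from $d$ and at most $\rho nk$ stored numbers has*

$$T=\Omega\big(nk^{\omega-1}\rho^{-\omega/3}\big).$$

**Proof.** Let $r=\lceil192\rho\rceil$. By (8), $nk\le12gw^2$, so (12) holds with $s=S$. If $r\le w$, then Lemma 4.3, (7), (13) and (3) give

$$T\ge\tfrac1{32}\,gw^\omega r^{-\omega_3}\ge\tfrac1{32}\,gw^\omega r^{-\omega/3}.$$

If $r>w$, then $w^\omega r^{-\omega/3}\le w^{2\omega/3}\le w^2$, and the same final bound follows from (11). Now apply (8) and $r\le193\rho$. $\square$

Together with Theorem 3.1, this shows that $\omega-1$ is the exact exponent of $k$ when $O(nk)$ numbers are stored.

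**Theorem 4.6** *Let $2\le k\le n$ and let $V$ be generic. Every program that computes $P$ from $d$ and any number of stored numbers has*

$$T=\Omega\big(nk^{3(\omega-1)/(\omega+1)}\big).$$

*If $n\ge k^2$, it has*

$$T=\Omega\big(nk^{(\omega+1)/(5-\omega)}\big).$$

**Proof.** Let $r=\lceil32T/(gw^2)\rceil$. Then (12) holds with $s=2T$, and by (11),

$$rgw^2/33\le T\le rgw^2/32.\tag{15}$$

Suppose first that $r\le w$. By (7) and (15), $\phi(U_2)\le gw^2r^{1+\omega_1}/8$. Lemma 4.3 with (13), and with (14) when $n\ge k^2$, now gives respectively

$$r^{\omega_1+\omega_3}\ge\tfrac12w^{\omega-2},\qquad r^{2-\omega_2}\ge\tfrac12w^{\omega-2}.$$

By (3), $\omega_1+\omega_3\le(\omega+1)/2$ and $2-\omega_2\le(5-\omega)/2$. Both upper bounds are at least 1. Hence, respectively,

$$r\ge\tfrac12w^{2(\omega-2)/(\omega+1)},\qquad r\ge\tfrac12w^{2(\omega-2)/(5-\omega)}.$$

The exponents here are at most 1, so these inequalities also hold when $r>w$. Substitute them into (15) and apply (8). $\square$

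Both exponents of $k$ in Theorem 4.6 exceed 1 when $\omega>2$. In view of Theorem 3.1, the cost $O(nk^{1+\epsilon})$ can be reached for every $\epsilon>0$ after precomputation if and only if $\omega=2$. If $\omega>2$ and $n$ exceeds a suitable power of $k$, Section 3.1 shows that an SMW solve without precomputation is cheaper, by a power of $k$, than any computation of the PFCF for generic $V$.

For $n\ge k^2$, the exponents in Theorems 3.1 and 4.6 differ by

$$\omega-1-\frac{\omega+1}{5-\omega}=\frac{(\omega-2)(3-\omega)}{5-\omega}\le5-2\sqrt6<0.102.$$

To see the inequality, write the middle expression as $5-u-6/u$ with $u=5-\omega$. The bound $\omega\le9/4$ of the recent preprint [15] would reduce the difference to at most $3/44$. We do not know whether unlimited storage can lower the exponent at all.

## 5 Other Factorizations

### 5.1 Rank-k form of the Cholesky factor

Let $v_i^T$ be row $i$ of $V$, and let $G_i=I+\sum_{l<i}\delta_lv_lv_l^T$. Taking Schur complements in $F=L\Lambda L^T$ and applying the SMW formula gives

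$$\lambda_i=d_i+v_i^TG_i^{-1}v_i,\qquad L_{il}=v_i^Tb_l\quad(l<i),\qquad b_l=\delta_lG_{l+1}^{-1}v_l.\tag{16}$$

One may therefore store the vectors $b_l$ instead of the product form. For generic $V$, their $nk$ elements are distinct nonconstant functions that vanish at $\delta=0$, so computing them takes at least $nk$ steps. Multiplying by $d_i$ at most doubles the cost, and produces the regular map with rows

$$d_ib_i^T=v_i^T-\sum_{l\le i}\delta_l(v_i^Tv_l)v_l^T+O(\|\delta\|^2).$$

On Example 4.4, the relevant block of $N$ is again (9). Section 4.4 thus applies unchanged.

**Corollary 5.1** *The bounds of Theorems 4.5 and 4.6 also hold for programs that compute $b_1,\dots,b_n$.*

Without precomputation, the way in which $L$ is represented does not matter, because $\Lambda$ alone is hard.

**Theorem 5.2** *Let $2\le k\le n$. An arithmetic program with fixed constants that computes $\Lambda$ from the inputs $V$ and $d$ has $\Omega(nk^{\omega-1})$ steps.*

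**Proof.** Such a program has $T\ge n$ steps. By the Baur-Strassen theorem [1], the gradient of a rational function can be computed with a constant multiple of the steps used for the function. So $f=\frac12\nabla_V\sum_i\lambda_i$ can be computed in $T'=O(T)$ steps. By (16), $f$ is regular, and row $i$ of its $N$ is

$$\sum_{l<i}\delta_l(v_i^Tv_l)v_l^T+\delta_i\sum_{l>i}(v_i^Tv_l)v_l^T.$$

Use Example 4.4 with $\bar g=g$, $q=\ell=1$ and $b=w$. There $\delta_i=0$ in the rows of each $X_\nu$, so the relevant block is (9).

The stored numbers are now elements of $V$ and fixed constants, so $\theta''=0$. The first part of the proof of Lemma 4.3 therefore needs no conditions on $z$. It gives $g\odot\langle w,w,w\rangle\trianglelefteq2T'\odot\langle1,1,1\rangle$, and hence $2T'\ge gw^\omega$. $\square$

### 5.2 Dense Hessians and normal equations

Finally, we consider two computations with fixed dense data. In both, the data matrix takes the place of $V$ in Section 4.2.

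The first is the factorization $Q+D^2=L\Lambda L^T$ for a positive definite $Q$ of order $n\ge3$. For generic $Q$, the subdiagonal elements of $L$ are distinct nonconstant functions that vanish at $\delta=0$, so $T\ge n(n-1)/2$. At no more than twice the cost we obtain the regular map

$$(L\Lambda)_{ij}=q_{ij}-\sum_{l<j}q_{il}\delta_lq_{jl}+O(\|\delta\|^2),\qquad i>j.$$

Partition the leading rows and columns into three blocks of order $w=\lfloor n/3\rfloor$. Put $Q_{31}=Q_{13}^T=X$ and $Q_{12}=Q_{21}^T=Y$, with zeros elsewhere. The $(3,2)$ block of $N$ is then $X\,\mathrm{diag}(\delta_1,\dots,\delta_w)\,Y$.

The second is the formation of the normal equations matrix $AD^{-2}A^T$ of a linear program, where $A$ is $m\times n$ and $2\le m\le n$. This map is regular. For generic $A$ it has $m(m+1)/2$ distinct elements, each a nonzero linear form in $\delta$ that needs its own step. With $w=\lfloor m/2\rfloor$, place $X$ above $Y^T$ in the first $w$ columns of $A$, with zeros elsewhere. Up to sign, the $(1,2)$ block of $N$ is the same product as before.

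In both cases $T\ge w^2$, and $N$ contains (9) with $\bar g=q=1$. So (11) and (13) hold with $g=1$. The proofs of Theorem 4.5 and of the first part of Theorem 4.6 apply with only their absolute constants changed, and give our last result.

**Theorem 5.3** *Let $n\ge3$ and $\rho\ge1$, and let $Q$ be a generic positive definite matrix of order $n$. Computing the factors $L$ and $\Lambda$ of $Q+D^2$ from $d$ takes $\Omega(n^\omega\rho^{-\omega/3})$ operations if at most $\rho n^2$ numbers are stored, and $\Omega(n^{(4\omega-2)/(\omega+1)})$ operations however many are stored. For generic $A\in\mathbf R^{m\times n}$ with $2\le m\le n$, the same bounds, with $m$ in place of $n$, hold for forming $AD^{-2}A^T$.*

## References

[1] W. Baur and V. Strassen. The complexity of partial derivatives. *Theoretical Computer Science*, 22:317–330, 1983.

[2] J. M. Bennett. Triangular factors of modified matrices. *Numerische Mathematik*, 7:217–221, 1965.

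[3] A. Borel. *Linear Algebraic Groups.* Springer, second edition, 1991.

[4] J. van den Brand, D. Nanongkai, and T. Saranurak. Dynamic matrix inverse: improved algorithms and matching conditional lower bounds. In *Proceedings of FOCS*, 2019. arXiv:1905.05067.

[5] J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. *Mathematics of Computation*, 28:231–236, 1974.

[6] P. Bürgisser, M. Clausen, and M. A. Shokrollahi. *Algebraic Complexity Theory.* Springer, 1997.

[7] L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.

[8] S. Fine and K. Scheinberg. Efficient SVM training using low-rank kernel representations. *Journal of Machine Learning Research*, 2:243–264, 2001.

[9] R. Fletcher and M. J. D. Powell. On the modification of $LDL^T$ factorizations. *Mathematics of Computation*, 28:1067–1087, 1974.

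[10] P. E. Gill, W. Murray, and M. A. Saunders. Methods for computing and modifying the $LDV$ factors of a matrix. *Mathematics of Computation*, 29:1051–1077, 1975.

[11] D. Goldfarb and K. Scheinberg. A product-form Cholesky factorization method for handling dense columns in interior point methods for linear programming. *Mathematical Programming*, 99:1–34, 2004.

[12] D. Goldfarb and K. Scheinberg. Solving structured convex quadratic programs by interior point methods with application to support vector machines and portfolio optimization. IBM Research Report RC23773, 2005.

[13] J. M. Landsberg and M. Michałek. A $2n^2-\log_2(n)-1$ lower bound for the border rank of matrix multiplication. *International Mathematics Research Notices*, 2018(15):4722–4733, 2018.

[14] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23:171–185, 1983.

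[15] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, October 2026.

[16] A. Schönhage. Unitäre Transformationen großer Matrizen. *Numerische Mathematik*, 20:409–417, 1973.

[17] V. Strassen. Vermeidung von Divisionen. *Journal für die reine und angewandte Mathematik*, 264:184–202, 1973.

[18] V. Strassen. The asymptotic spectrum of tensors. *Journal für die reine und angewandte Mathematik*, 384:102–152, 1988.
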